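\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Hybrid Linear Modeling of Arbitrary Data via Iterated\\ Local Best-fit Flats of Slightly Larger Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Known approximation algorithms for fitting $K$ affine subspaces (flats) of dimension $d$ to arbitrary data take time exponential in $d$, even when they may return many more than $K$ flats. We remove this exponential dependence by allowing flats of dimension $\lceil(1+\eps)d\rceil$. For fixed $\eps>0$ and any $N$ points, a randomized algorithm returns $K^{O(\log^2 d)}\log^2N$ such flats. For every $1\le p\le\infty$, their $\ell_p$ error is at most $1+\eps$ times that of the best $K$ flats of dimension $d$, up to an additive tolerance. The number of arithmetic operations is $K^{O(\log^2d)}$ times a factor that is nearly linear in $N$, polynomial in the ambient dimension, and logarithmic in the ratio of the diameter to the tolerance. For fixed $K$ and $\eps$ it is polynomial in $d$. The algorithm alternates between whitening a neighborhood and passing to a smaller one around a random center. It also recovers the clusters, up to an $\eps$ fraction of the points, when the noise is bounded by a known level, no thin tube around a flat of the larger dimension holds a $K^{-O(\log^2d)}$ fraction of the data from each of two clusters, and no such tube holds that many outliers.
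\end{abstract}

\section{Introduction}

Trajectories of features on moving rigid objects, and images of faces under changing light, concentrate near unions of affine subspaces. Hybrid linear modeling (HLM), also called subspace clustering or projective clustering, asks for these subspaces. Formally, we are given a set $X$ of $N$ points in $\R^D$, and we look for $d$-flats $L_1,\dots,L_K$ that make an energy such as
\begin{equation}\label{eq:energy}
\sum_{x\in X}\dist\Big(x,\bigcup_{i=1}^K L_i\Big)
\end{equation}
small. When $X$ consists of clusters around such flats, we also want the clusters.

The existing guarantees are of two kinds. The first kind restricts the distribution of the points within each flat. The standard analyses of sparse and greedy subspace clustering take uniformly distributed points on subspaces of small affinity~\cite{SEC,PCS}. Moment methods handle Gaussian data on hyperplanes~\cite{DK,MLR} or on general linear subspaces~\cite{ABBKS}, and inliers with certifiable moment conditions~\cite{BK}. For a single subspace and noiseless data in general position, Hardt and Moitra~\cite{HM} need only an inlier fraction above $d/D$.

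The second kind applies to arbitrary data. Covering points by $K$ lines is already NP-hard~\cite{MT}, so one usually allows extra flats. Feldman, Fiat, Sharir and Segev~\cite{FFSS} obtain a $2^{O(d)}$-approximation with $(Kd\log\log N)^{O(d)}\log N$ flats. Feldman and Langberg~\cite{FL} obtain a $(1+\eps)$-approximation with $K^{\mathrm{poly}(d,1/\eps)}\log N$ flats, or with $K\log N$ flats at a cost of $2^{\mathrm{poly}(d,K,1/\eps)}$. These methods, like those of~\cite{HV,DV}, are exponential in $d$ even for constant $K$, because they guess at least $d+1$ points from one cluster. The obvious way to avoid guessing is to use one flat of dimension about $Kd$, and this says nothing about the clusters.

Zhang, Szlam, Wang and Lerman~\cite{ZSWL} proposed to guess a single point. Their local best-fit flats (LBF) method fits a flat to a ball around that point, with the radius selected by Jones' $\beta$ numbers~\cite{Jones}. They conjectured that the method succeeds except in two situations: when points are as close to other flats as to their own nearest neighbors, and when the clusters look lower-dimensional at small scales. They met the first situation in face images, and found that a crude whitening of the data helps.

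Here we show that both exceptions disappear if whitening and localization are \emph{iterated}, the fitted flats get $\lceil\eps d\rceil$ extra dimensions, and $K^{O(\log^2d)}$ candidates are allowed. We call the resulting algorithm ILBF (iterated LBF). Our contributions, stated for fixed $\eps$, are the following.

\begin{itemize}
\item For any data set and any $0<\alpha\le1/2$, ILBF finds $(1/\alpha)^{O(\log^2d)}$ flats of dimension $\lceil(1+\eps)d\rceil$ that compete with all $d$-flats at once. For every $d$-flat $L$, all but $\alpha N$ points $x$ lie within $(1+\eps)\dist(x,L)+\tau$ of the list (Theorem~\ref{thm:main}). The tolerance $\tau>0$ enters only the running time, and only logarithmically. No noise level is supplied.
\item We deduce a $(1+\eps)$-approximation of~\eqref{eq:energy} and of its $\ell_p$ versions, up to the additive tolerance, by $K^{O(\log^2d)}\log^2N$ flats of the larger dimension (Theorem~\ref{thm:energy}). The exponent of $K$, in both the output size and the running time, thus drops from $\mathrm{poly}(d)$ to $O(\log^2d)$. For fixed $K$ both are polynomial in $d$.
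\item We recover the clusters, up to an $\eps$ fraction of the points, under bounded noise of known level and a deterministic separation condition on tubes (Theorem~\ref{thm:recovery}). The condition allows two flats to share most of their directions. It needs $N$ to be at least a power of $K$ with exponent $O(\log^2 d)$.
\item The main tool is a scale selection theorem (Theorem~\ref{thm:scale}). As long as a cluster is fitted badly, neighborhoods of some scale increase its share, at a cost that is a fixed power of the increase.
\end{itemize}

Several ingredients come from earlier work. The whitening is a regularized form of Tyler's estimator~\cite{Tyler} and Forster's transform~\cite{Forster}, which were applied to subspace recovery in~\cite{HM,Zhang}. Dvir, Saraf and Wigderson~\cite{DSW} used such a transform to turn linear dependence into correlation. Tensor powers of the data appear in~\cite{GPCA,BCPV}, and random reweighting of measures in~\cite{BKS,CE}. Our alternative between common and rare centers resembles the dense/pseudorandom alternative in data-dependent hashing~\cite{AR}. Splitting a spectrum into a few bands is a standard device in quantum hypothesis testing. The guarantee of Theorem~\ref{thm:main} has the form of proportional fairness~\cite{CFLM}, and the halving step in Theorem~\ref{thm:energy} follows~\cite{FFSS,FL}.

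Section~\ref{sec:alg} describes ILBF and states the theorems that justify it. Section~\ref{sec:hlm} gives the consequences for HLM, and Section~\ref{sec:concl} discusses limitations and open problems. All proofs are in the Appendix.

\section{Iterated local best-fit flats and the ILBF algorithm}\label{sec:alg}

We take a \emph{neighborhood} to be a probability measure $\nu$ on $X$. ILBF starts from the uniform measure and repeats two steps. It fits a flat to the current neighborhood and whitens the data. It then draws a smaller neighborhood in the whitened geometry.

\subsection{Notation and parameters}

Throughout, $d\ge2$, $\eps,\alpha\in(0,1/2]$, $\tau>0$, $d'=\lceil(1+\eps)d\rceil$, and $R>0$ is the diameter of $X$. We assume $D>d'$, since otherwise $\R^D$ is itself an admissible flat. We count real arithmetic operations, and charge $O(D^3)$ for diagonalizing a symmetric $D\times D$ matrix.

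For symmetric matrices, $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$ are the operator, Frobenius and trace norms, and $\ip AB=\tr(AB)$. Expressions such as $\min(A,c)$ act on the eigenvalues of $A$. Given $\nu$ and $S\subseteq X$, we write $\nu_S$ for $\nu$ conditioned on $S$, and $\E_S$ for the expectation under $\nu_S$.

With a sufficiently large absolute constant $C_0$, put
\begin{gather*}
r=d+1,\qquad r'=d'+1,\qquad m=\frac{4r}{\eps},\qquad \zeta=\frac{\eps}{4m},\qquad \tau_0=\frac\tau2,\\
\omega=\frac{(\eps^2/16)^2}{200},\qquad n=\Big\lceil \frac{C_0m}{\omega^3}\Big\rceil,\qquad
\Lambda=\big\lceil\log_2\min\{n^2,\ln(4/\alpha)\}\big\rceil,\\
b=\frac{\omega^2}{4},\qquad a=\frac{b}{8(\Lambda+1)},\qquad H=\frac{3\ln n}{a},\qquad
t_j=2^j\Big\lceil\frac{11\ln n}{a}\Big\rceil\quad(0\le j\le\Lambda).
\end{gather*}

We pass from flats to linear subspaces by translating a data point to the origin and lifting each $x$ to $\hat x=(x,9R/\eps)\in\R^{D+1}$. A $d$-flat then spans a subspace of dimension $r$. Sections~\ref{sec:fit} and~\ref{sec:nbhd} and their proofs concern the lifted points, and there we omit the hats. Given a subspace $L$ of dimension $r$, we say that a subspace $V$ \emph{serves} $x$ if
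\begin{equation}\label{eq:serve}
(1-\eps/2)\dist(x,V)^2\le \dist(x,L)^2+\tau_0^2 .
\end{equation}
The subspace $L$ appears only in the analysis.

\subsection{Fitting a flat to a neighborhood}\label{sec:fit}

Algorithm~\ref{alg:fit} shrinks each direction that carries more than a $1/m$ share of the normalized second moment. It returns a weighted least squares subspace $V$ and whitened points $y(x)$.

\begin{algorithm}[htbp]
\caption{Best-fit subspace and whitening}\label{alg:fit}
\textbf{Input:} a neighborhood $\nu$.\quad \textbf{Output:} a subspace $V$ of dimension $r'$ and vectors $y(x)$, $x\in X$.

\textbf{Steps:}
\begin{enumerate}
\item Set $B_0=I$. For each $i$ write $s_i(x)=\tau_0^2+x^TB_ix$.
\item For $i=0,1,\dots$ compute $C_i=\E_\nu[xx^T/s_i(x)]$ and $B_{i+1}=\max(mC_i,1)^{-1}$. Stop at the first $i$ with $\E_\nu|s_{i+1}/s_i-1|\le\zeta$.
\item Return the span $V$ of the top $r'$ eigenvectors of $C_i$, and $y(x)=B_{i+1}^{1/2}x/\sqrt{s_{i+1}(x)}$.
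\end{enumerate}
\end{algorithm}

The following lemma says that a bounded quadratic form distinguishes the points that $V$ fails to serve from the neighborhood as a whole.

\begin{lemma}\label{lem:fit}
Let $\Sigma=\E_\nu[yy^T]$.
\begin{enumerate}
\item[(i)] Algorithm~\ref{alg:fit} stops within $1+4\zeta^{-2}\ln(1+\max_x|x|^2/\tau_0^2)$ iterations.
\item[(ii)] We have $|y(x)|\le1$ for all $x$, and $\|\Sigma\|\le2/m$.
\item[(iii)] For every subspace $L$ of dimension $r$ there is a symmetric matrix $G$ of rank at most $m$, with $\|G\|\le1$, such that $y(x)^TGy(x)\ge\ip G\Sigma+\eps^2/16$ whenever $V$ does not serve $x$.
\end{enumerate}
\end{lemma}

\subsection{Choosing the next neighborhood}\label{sec:nbhd}

For unit vectors $q$ and $z$, the weight $\ip qz^{2t}$ describes a soft ball of radius about $t^{-1/2}$ around $\pm q$. We therefore call $t$ the \emph{scale}. Algorithm~\ref{alg:nbhd} uses this weight after deleting the top principal components of the tensors $z^{\otimes t}$. It also has a coarse option, which is quadratic in $y$.

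\begin{algorithm}[htbp]
\caption{Random choice of the next neighborhood}\label{alg:nbhd}
\textbf{Input:} a neighborhood $\nu$ and its whitened points $y$.\quad \textbf{Output:} the neighborhood $k\nu$.

\textbf{Steps:} Choose uniformly among the coarse option and the scales $t=t_j$ with $t_j\le\ln(4/\alpha)/a$.

\smallskip
\emph{Coarse option.} Let $\phi(x)=y(x)y(x)^T-\Sigma$. Draw $c\sim\nu$ and set $k(x)=1+\frac m4\ip{\phi(c)}{\phi(x)}$.

\smallskip
\emph{Scale $t$.}
\begin{enumerate}
\item Draw an $(n-1)\times(D+1)$ matrix $J$ with independent centered Gaussian entries of variance $1/(n-1)$. Let $y'=Jy/\max(1,|Jy|)$ and $z=(y',\sqrt{1-|y'|^2})$, a unit vector in $\R^n$.
\item Let $\psi(x)=z(x)^{\otimes t}$ and $\rho=\E_\nu[\psi\psi^T]$. Draw $u$ uniformly from the powers of $2$ in $[n^{-2t},1]$. Let $\Pi_u$ project onto the eigenvectors of $\rho$ with eigenvalue at most $u$.
\item Draw a center $q$. With probability $1/2$ it is $z(c)$ with $c\sim\nu$, and otherwise it is uniform on the unit sphere of $\R^n$.
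\item Set $\tilde k(x)=\ip{q^{\otimes t}}{\Pi_u\psi(x)}^2/u$ and $k=\tilde k+1-\E_\nu\tilde k$.
\end{enumerate}
\end{algorithm}

The output is always a probability measure. In the coarse option $\E_\nu\phi=0$, and Lemma~\ref{lem:fit}(ii) gives $-4/m\le\ip{\phi(c)}{\phi(x)}\le2$, so $0\le k\le m$. At scale $t$ we have $\E_\nu\tilde k\le\|\Pi_u\rho\Pi_u\|/u\le1$, so $\tilde k\le k\le n^{2t}+1$.

\subsubsection{Theoretical justification}

Passing from $\nu$ to $k\nu$ multiplies the mass of a set $S$ by $\E_Sk$. There are two costs. A helpful weight may be drawn only rarely, and it may concentrate on a small part of $S$. The next theorem bounds both costs by a fixed power of the gain.

\begin{theorem}\label{thm:scale}
Let $V$ be the subspace that Algorithm~\ref{alg:fit} fits to $\nu$, and let $L$ be a subspace of dimension $r$. Suppose that $\nu(S)\ge\alpha/4$ and that $V$ serves no point of $S$. Then there is a number $\Gamma\ge\omega/2$ such that, with probability at least $e^{-H\Gamma}$, the weight drawn by Algorithm~\ref{alg:nbhd} satisfies
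\[
\E_Sk\ge e^{\Gamma}\qquad\text{and}\qquad \max_x k(x)\le e^{H\Gamma}.
\]
\end{theorem}

Waiting for a center that lies in $S$ would cost a factor of about $1/\alpha$ in each of about $\log(1/\alpha)$ steps. The proof avoids this as follows. If helpful centers are common at scale $t$, we draw one, whether or not it lies in $S$. If they are rare, then being a helpful center is a property that distinguishes $S$ from the other points. Squaring the corresponding test gives a test at scale $2t$ that is almost twice as strong on the logarithmic scale. This can happen at most $\Lambda$ times.

\subsection{The ILBF algorithm}

\begin{algorithm}[htbp]
\caption{ILBF: iterated local best-fit flats}\label{alg:ilbf}
\textbf{Input:} $X\subset\R^D$, $d$, $\eps$, $\alpha$, $\tau$.\quad \textbf{Output:} a list $\cF$ of flats of dimension at most $d'$.

\textbf{Steps:} Let $\ell=\lfloor(4/\omega)\ln(2/\alpha)\rfloor+1$ and $p_0=(\omega/8)(\alpha/2)^{4H}$.
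\begin{enumerate}
\item Lift the data, and put the point $\{0\}$ into $\cF$.
\item Generate $\lceil\ln(8/\alpha)/p_0\rceil$ independent \emph{paths}. A path starts from the uniform measure and applies Algorithms~\ref{alg:fit} and~\ref{alg:nbhd} alternately, until it has fitted $\ell$ subspaces.
\item For each fitted subspace $V$, add the flat $\{x\in\R^D:\hat x\in V\}$ to $\cF$ if it is nonempty.
\end{enumerate}
\end{algorithm}

Algorithm~\ref{alg:ilbf} collects the flats fitted along many random sequences of neighborhoods. Write $\dist(x,\cF)$ for the distance from $x$ to the nearest flat of $\cF$. With a sufficiently large absolute constant $C$, put
\begin{equation}\label{eq:exponent}
\cE(\alpha)=C\,\eps^{-8}\,\ln(d/\eps)\,\min\{\ln(d/\eps),\ \ln\ln(8/\alpha)\}.
\end{equation}

\begin{theorem}\label{thm:main}
For every finite $X\subset\R^D$, ILBF returns at most $\alpha^{-\cE(\alpha)}$ flats of dimension at most $d'$. It uses $O\big(\alpha^{-\cE(\alpha)}ND^3\ln(2+R/\tau)\big)$ operations. With probability at least $3/4$, the following holds simultaneously for all $d$-flats $L$:
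\begin{equation}\label{eq:main}
\#\{x\in X:\ \dist(x,\cF)>(1+\eps)\dist(x,L)+\tau\}\le\alpha N.
\end{equation}
\end{theorem}

Adding flats preserves~\eqref{eq:main}. The union of $i$ independent runs therefore fails with probability at most $4^{-i}$.

\subsubsection{The complexity of Algorithm~\ref{alg:ilbf}}\label{sec:complexity}

We have $\ln n=O(\ln(d/\eps))$ and $H=O(\eps^{-8}(\Lambda+1)\ln n)$, so $H$ has the order of~\eqref{eq:exponent}. Since $\alpha\le1/2$, every polynomial in $d/\eps$ is $\alpha^{-O(H)}$. The number of fitted subspaces is thus $\alpha^{-O(H)}$.

An iteration of Algorithm~\ref{alg:fit} costs $O(ND^2+D^3)$, and Lemma~\ref{lem:fit}(i) bounds the number of iterations by $\mathrm{poly}(d/\eps)\ln(2+R/\tau)$. Algorithm~\ref{alg:nbhd} only uses scales $t\le\ln(4/\alpha)/a$, so its tensors have $n^t\le(4/\alpha)^{H/3}$ entries and can be formed explicitly. This proves the bounds on size and running time in Theorem~\ref{thm:main}.

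\section{Consequences for hybrid linear modeling}\label{sec:hlm}

In this section $K\ge2$, $\alpha=\eps/(4K)$ and $Q=\alpha^{-\cE(\alpha)}$. For fixed $\eps$ we have $Q=K^{O(\log^2d)}$. If $K$ is fixed as well, then $Q=d^{O(1)}$.

\subsection{Approximating the energy of the best $K$ flats}

We run ILBF, remove the half of the points nearest to the flats found so far, and repeat on the rest. This controls the whole distribution of the errors.

\begin{theorem}\label{thm:energy}
For any set $X$ of $N\ge2$ points in $\R^D$, one can compute a list $\cF$ of $O(Q\ln^2N)$ flats of dimension at most $d'$, in $O(QND^3\ln^2N\,\ln(2+R/\tau))$ operations, with the following property. With probability at least $3/4$, for every family $\mathcal L$ of $K$ flats of dimension $d$ and every $s\ge0$,
\begin{equation}\label{eq:tail}
(1-\eps)\,\#\{x:\dist(x,\cF)>(1+\eps)s+\tau\}\ \le\ \#\{x:\dist(x,\mathcal L)>s\}.
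\end{equation}
Consequently, for all $1\le p\le\infty$,
\[
\|\dist(\cdot,\cF)\|_{\ell_p(X)}\le\frac{1+\eps}{1-\eps}\,\|\dist(\cdot,\mathcal L)\|_{\ell_p(X)}+N^{1/p}\tau .
\]
\end{theorem}

Running the algorithm with $\eps/4$ in place of $\eps$ makes the factor at most $1+\eps$. The case $p=1$ is the energy~\eqref{eq:energy} used by LBF, and $p=2$ is the energy of $K$-flats.

\subsection{Recovering the clusters}

Let $X$ be partitioned into outliers $X_0$ and clusters $X_1,\dots,X_K$, where each point of $X_i$ lies within $\delta$ of a $d$-flat $L_i$. Call the partition \emph{$\beta$-separated} if, for every flat $F$ of dimension at most $d'$, the tube $\{x:\dist(x,F)\le3\delta\}$ contains
\begin{itemize}
\item at most $\beta N$ outliers, and
\item more than $\beta N$ points of at most one cluster.
\end{itemize}
There is no other condition on the clusters, and the outliers may be the majority. If two clusters are nonempty, the condition forces $N\ge1/\beta$.

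\begin{theorem}\label{thm:recovery}
There is an absolute constant $C_1$ with the following property. Suppose that $\delta>0$ is known and the partition is $Q^{-C_1}$-separated. Then, in $Q^{O(1)}ND^3\ln(2+R/\delta)$ operations, one can label the points by $0,1,\dots,K$ so that, with probability at least $2/3$, at most $\eps N$ labels are wrong after a permutation of $1,\dots,K$.
\end{theorem}

The next proposition shows that separation is compatible with heavily overlapping flats, unbounded condition numbers and substantial adversarial noise.

\begin{proposition}\label{prop:gauss}
Let $\kappa=\lceil\eps d\rceil$, and suppose that any two of $L_1,\dots,L_K$ have at least $3\kappa$ principal angles of size at least $\theta>0$. Let $X_0=\emptyset$. Obtain $X_i$ by drawing independent samples from a Gaussian on $L_i$ with variance at least $1$ in every direction of $L_i$, and then moving each sample arbitrarily by at most $\delta$. If
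\[
\delta\le\frac{\sqrt\kappa\,\sin(\theta/2)}{20},\qquad 3^{-\kappa}\le\frac\beta2,\qquad N\ge\frac{C_2(D^2+\ln K)}{\beta^2},
\]
where $C_2$ is an absolute constant, then the partition is $\beta$-separated with probability at least $0.99$.
\end{proposition}

For fixed $\eps$ and $\beta=Q^{-C_1}$, the middle condition holds once $d/\ln^2d$ exceeds a large multiple of $\ln K$.

\section{Conclusions and future work}\label{sec:concl}

A local method can model arbitrary data as accurately as the best $K$ flats, up to a factor $1+\eps$ and an additive tol\-er\-ance. It needs an $\eps$ fraction of extra dimensions and a list of candidates whose exponent is polylogarithmic in $d$.

The results have limits. Theorems~\ref{thm:main} and~\ref{thm:energy} return more than $K$ flats, so they are informative only when $N$ exceeds the length of the list. The constants are far too large for practical use, and we report no experiments. The guarantees concern ILBF, and they do not settle the conjecture of~\cite{ZSWL} for the original algorithms.

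We have not proved lower bounds. One logarithm in~\eqref{eq:exponent} is the cost of a tensor factor, and the other is the number of scales. It would be interesting to know whether the second can be removed, which would give $K^{O(\log d)}$. The correct power of $\eps$ is also open.

\appendix

\section{Proof of Lemma~\ref{lem:fit}}

(i) For $0\prec B\preceq I$ let
\[
\Phi(B)=\E_\nu\ln(\tau_0^2+x^TBx)-\tfrac1m\ln\det B.
\]
Then $\Phi\ge\ln\tau_0^2$ and $\Phi(I)\le\ln(\tau_0^2+\max|x|^2)$. The matrix $B_{i+1}$ minimizes $\tr(BC_i)-\frac1m\ln\det B$ over $0\prec B\preceq I$. Indeed, in an eigenbasis of $C_i$, Hadamard's inequality reduces the problem to diagonal $B$, and then it separates into scalar problems.

Put $\varrho=s_{i+1}/s_i$. Since $\tr((B_{i+1}-B_i)C_i)=\E_\nu(\varrho-1)$, minimality gives
\[
\Phi(B_i)-\Phi(B_{i+1})\ge\E_\nu\,\chi(\varrho-1),\qquad\text{where }\chi(s)=s-\ln(1+s).
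\]
The function $\chi$ is convex, it increases on $[0,\infty)$, and $\chi(s)\ge\chi(|s|)$. By Jensen's inequality, each iteration at which the algorithm does not stop lowers $\Phi$ by at least $\chi(\zeta)\ge\zeta^2/4$. This proves (i).

(ii) Clearly $|y|\le1$. At the last iteration write $M=C_i$, $B=B_{i+1}$ and $s=s_{i+1}$. Let
\[
\Sigma_0=B^{1/2}MB^{1/2}=\min(M,1/m).
\]
We also have $\Sigma_0=\E_\nu[\varrho\,yy^T]$, so $\|\Sigma-\Sigma_0\|_1\le\zeta$. Hence $\|\Sigma\|\le1/m+\zeta\le2/m$.

(iii) Since $\zeta\le\eps^2/16$, it suffices to find $G$ with $y^TGy\ge\ip G{\Sigma_0}+\eps^2/8$ for all unserved $x$. Let $\lambda$ be the larger of $1/m$ and the $(r'+1)$-st largest eigenvalue of $M$. Put
\[
B_*=\max(M/\lambda,1)^{-1},\qquad x_*=B_*^{1/2}x.
\]
Let $P$ and $P_V$ be the orthogonal projections onto $B_*^{1/2}L$ and $V$. The matrix $B_*$ is a contraction that preserves $V$ and is the identity on $V^\perp$. Therefore
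\begin{equation}\label{eq:res}
|(I-P)x_*|\le\dist(x,L),\qquad |(I-P_V)x_*|=\dist(x,V).
\end{equation}

Suppose that $\lambda=1/m$. Then $B_*=B$ and $s=\tau_0^2+|x_*|^2$. If~\eqref{eq:serve} fails, then~\eqref{eq:res} gives $|(I-P)x_*|^2+\tau_0^2\le(1-\eps/2)s$, that is, $y^TPy\ge\eps/2$. Also $\ip P{\Sigma_0}\le r/m=\eps/4$. So $G=P$ works.

Suppose that $\lambda>1/m$. Let $W=B_*^{1/2}B^{-1/2}$. It is a function of $M$, and $\|W\|^2\le m\lambda$. Put
\[
G=W(P-P_V)W/(m\lambda).
\]
Then $\|G\|\le1$, and $G$ has rank at most $r+r'\le m$. If~\eqref{eq:serve} fails, then~\eqref{eq:res} gives $x_*^T(P-P_V)x_*\ge0$. As $x_*=\sqrt s\,Wy$, this means $y^TGy\ge0$. On the other hand $W\Sigma_0W=\min(M,\lambda)$, which has norm $\lambda$ and acts as $\lambda$ on $V$. Thus
\[
\ip G{\Sigma_0}\le\frac{r-r'}{m}\le-\frac{\eps^2d}{4(d+1)}\le-\frac{\eps^2}8 .
\]
This completes the proof. \qed

\section{Proof of Theorem~\ref{thm:scale}}

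We have $\omega^{-2}\le n^{2/3}$ and $\Lambda=O(\ln n)$, so $t_0=O(n^{2/3}\ln^2n)$. By taking $C_0$ large we may assume that $n$ is large, that $t_0/n$ is below any given absolute constant, and that $t_\Lambda\le n^3$.

\subsection*{Step 1: the coarse option}

Let $\Sigma_S=\E_S[yy^T]$ and $\Delta=\Sigma_S-\Sigma$. The coarse weight with center $c$ has gain
\[
g_0(c)=\E_Sk=1+\tfrac m4\ip{\phi(c)}\Delta .
\]
We bound $g_0$ from below by a bounded quadratic form. Put
\[
\Sigma'=\min(\Sigma_S,5/m),\qquad \Xi=\Sigma_S-\Sigma'\succeq0,\qquad \Delta'=\Sigma'-\Sigma,
\]
and let $h(c)=m\ip{\phi(c)}{\Delta'}-2\tr\Xi$. Since $\Delta=\Delta'+\Xi$ and $\ip{\phi(c)}\Xi\ge-\ip\Sigma\Xi\ge-(2/m)\tr\Xi$, we have $g_0\ge1+h/4$. Since $\ip\Xi{\Sigma'}=(5/m)\tr\Xi$, we also have
\[
\E_Sh=m\|\Delta'\|_F^2+m\ip\Xi{\Sigma'}-m\ip\Xi\Sigma-2\tr\Xi\ \ge\ m\|\Delta'\|_F^2+\tr\Xi .
\]
Lemma~\ref{lem:fit}(iii) gives
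\[
\eps^2/16\le\ip G\Delta\le\sqrt m\,\|\Delta'\|_F+\tr\Xi.
\]
One of the last two terms is at least $\eps^2/32$, so $\E_Sh\ge(\eps^2/32)^2=50\omega$.

Let $Z=m\Delta'/5$ and $\xi(x)=y(x)^TZy(x)$. Then $\|Z\|\le1$, $\|Z\|_1\le m$, and $h=5(\xi-\xi_0)$ for a constant $\xi_0$. We have shown that
\begin{equation}\label{eq:xi}
\E_S\,\xi\ge\xi_0+10\omega,\qquad\text{and}\qquad g_0\ge1+\omega\ \text{ on }\ \mathcal G=\{\xi\ge\xi_0+\omega\}.
\end{equation}

Suppose that $\nu(\mathcal G)\ge e^{-2bt_0}$. With probability at least $e^{-2bt_0}/(\Lambda+2)$, the algorithm takes the coarse option with a center in $\mathcal G$. Then $\E_Sk\ge e^{\omega/2}$ and $\max k\le m$. Both $2bt_0+\ln(\Lambda+2)$ and $\ln m$ are at most
\[
\frac{6\omega^2\ln n}{a}+\ln n\le\frac{H\omega}2 .
\]
So the theorem holds with $\Gamma=\omega/2$. From now on we assume that $\nu(\mathcal G)<e^{-2bt_0}$.

\subsection*{Step 2: a test at the first scale}

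Given $J$, a \emph{test at scale $t$} is a matrix $0\preceq T\preceq I$ on $(\R^n)^{\otimes t}$. We write $T(x)=\psi(x)^TT\psi(x)\in[0,1]$. Let $b_j=b-4aj$, so that $b_j-4a\ge b/2$ for $j\le\Lambda$. Let $\mathrm H_j$ be the statement that there is a test at scale $t_j$ with
\begin{equation}\label{eq:Hj}
\E_S\,T(x)\ge n^{10}e^{-at_j},\qquad \E_\nu\,T(x)\le e^{-b_jt_j}.
\end{equation}
We show that $\mathrm H_0$ holds with probability at least $1/2$ over $J$.

Let $\eta=\omega/10$. Obtain $Z_1$ from $Z$ by setting to zero the eigenvalues of absolute value below $\eta$. The range $U$ of $Z_1$ has dimension at most $m/\eta$. Call $x$ \emph{distorted} unless
\[
|\ip{Jw}{Jw'}-\ip w{w'}|\le\eta|w||w'|\qquad\text{for all }w,w'\in U+\R\,y(x).
\]
A standard bound for Gaussian matrices~\cite[Section 4.6]{Ver} says that, for an absolute constant $c_0>0$, this inequality fails on a fixed subspace of dimension at most $c_0\eta^2n$ with probability at most $2e^{-c_0\eta^2n}$. The bound applies by our choice of $n$. By Markov's inequality, with probability at least $1/2$ the set $\mathcal D$ of distorted points satisfies
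\[
\nu(\mathcal D)+\nu_S(\mathcal D)\le8e^{-c_0\eta^2n}\le\min\{e^{-2bt_0},\omega/2\}.
\]

Fix such a $J$, and let $Z'=JZ_1J^T\oplus0$ act on $\R^n$. Some point is undistorted, so $\|Z'\|\le1+\eta\le2$. Let $x$ be undistorted. The projections of $J^TJy$ and $y$ onto $U$ differ by at most $\eta$. Hence $(Jy)^TJZ_1J^T(Jy)$ is within $3\eta$ of $y^TZ_1y$, which is within $\eta$ of $\xi(x)$. Rescaling $Jy$ to $y'$ changes the value by at most $2\eta$. Therefore
\begin{equation}\label{eq:JL}
|z(x)^TZ'z(x)-\xi(x)|\le\omega\qquad(x\notin\mathcal D).
\end{equation}

Put $Z''=(Z'+2I)/4$, so that $0\preceq Z''\preceq I$. Let $\pi(x)=z(x)^TZ''z(x)$ and $\pi_0=(\xi_0+2)/4+\omega$. By~\eqref{eq:JL}, $\pi\le\pi_0-\omega/2$ outside $\mathcal G\cup\mathcal D$. By~\eqref{eq:xi} and $|\xi|\le1$,
\[
\nu_S\{\xi\ge\xi_0+7\omega\}\ge\frac{3\omega}{2+3\omega}\ge\omega .
\]
So $\pi\ge\pi_0+\omega/2$ on a set of $\nu_S$-measure at least $\omega/2$.

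Expand $I=(Z''+(I-Z''))^{\otimes t_0}$, and let $T$ be the sum of the terms with at least $\pi_0t_0$ factors $Z''$. This is a test. The value $T(x)$ is the probability that a binomial variable with parameters $t_0$ and $\pi(x)$ is at least $\pi_0t_0$. By Hoeffding's inequality, each one-sided deviation of $\omega t_0/2$ from the mean has probability at most $e^{-\omega^2t_0/2}=e^{-2bt_0}$. Hence
\[
\E_\nu T(x)\le3e^{-2bt_0}\le e^{-bt_0},\qquad \E_ST(x)\ge\frac\omega4\ge\frac1n\ge n^{10}e^{-at_0}.
\]
This is $\mathrm H_0$.

\subsection*{Step 3: from a test to helpful centers}

Fix $J$, assume $\mathrm H_j$, and put $t=t_j$ and $\sigma=\E_S[\psi\psi^T]$. Then $\tr\sigma=1$, and the two expectations in~\eqref{eq:Hj} are $\ip T\sigma$ and $\ip T\rho$. For a threshold $u$ and a center $q$, the gain $\E_Sk$ is at least
\[
g(q)=\E_S\tilde k=\frac1u\,(q^{\otimes t})^T\,\Pi_u\sigma\Pi_u\,q^{\otimes t}.
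\]
Note that
\begin{equation}\label{eq:mean}
\E_\nu\,g(z(x))=\ip{\Pi_u\rho\Pi_u}\sigma/u\le1 .
\end{equation}
We claim that there are a power of two $u\in[n^{-2t},1]$ and a test $T'$ at scale $t$ such that
\begin{equation}\label{eq:claim}
\E_S\,T'(x)\ge n^5e^{-at},\qquad T'(x)\le\tfrac14e^{-(b_j-3a)t}\,g(z(x))\quad\text{for all }x.
\end{equation}
In words, the new test accepts only helpful centers.

Let $A=n^{10}e^{-at}$. The eigenvalues of $\sigma$ below $A/(2n^t)$ sum to at most $A/2$. The others lie in at most $3t\ln n\le n^5/16$ dyadic intervals. So there is an interval $(v/2,v]$, with $A/(2n^t)\le v\le1$, for which the corresponding spectral part $\sigma_v$ of $\sigma$ satisfies
\[
\gamma:=\ip T{\sigma_v}\ge A':=8n^5e^{-at}.
\]
The rank of $\sigma_v$ is at most $2/v$, and $A'\le\gamma\le1$. Let $u$ be the power of two with
\[
4ve^{-b_jt}/A'^2\le u<8ve^{-b_jt}/A'^2 .
\]
Then $u\ge e^{-(a+b)t}n^{-t}\ge n^{-2t}$.

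We have $I-\Pi_u\preceq\rho/u$, $\sigma_v\preceq vI$ and $T^2\preceq T$. Hence
\[
\|(I-\Pi_u)T\sigma_v^{1/2}\|_F^2\le v\ip T\rho/u\le A'^2/4,\qquad \|T\sigma_v^{1/2}\|_F^2\le\gamma .
\]
Now $\gamma$ is the Frobenius inner product of $T\sigma_v^{1/2}$ and $\sigma_v^{1/2}$. Splitting it along $I-\Pi_u$ and $\Pi_u$ and applying the Cauchy--Schwarz inequality gives
\[
\gamma\le A'/2+\sqrt{\gamma\,\tr(\Pi_u\sigma_v\Pi_u)} .
\]
Thus $\tr(\Pi_u\sigma_v\Pi_u)\ge\gamma/4\ge A'/4$.

Since $\Pi_u\sigma\Pi_u\succeq\Pi_u\sigma_v\Pi_u$, some collection of at most $2/v$ eigenvalues of $\Pi_u\sigma\Pi_u$ sums to at least $A'/4$. Those below $w=A'v/16$ contribute at most $A'/8$. Let $T'$ be the spectral projection of $\Pi_u\sigma\Pi_u$ for the eigenvalues that are at least $w$. Its range lies in that of $\Pi_u$, so
\[
\ip{T'}\sigma=\ip{T'}{\Pi_u\sigma\Pi_u}\ge A'/8=n^5e^{-at}.
\]
Moreover $T'\preceq\Pi_u\sigma\Pi_u/w$, so $T'(x)\le(u/w)\,g(z(x))$, and
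\[
u/w\le128\,e^{-b_jt}/A'^3\le\tfrac14e^{-(b_j-3a)t}.
\]
The last bound also shows that $u\le w\le1$. This proves~\eqref{eq:claim}.

\subsection*{Step 4: some scale succeeds}

Say that scale $t$ \emph{succeeds} for $J$ if, for some power of two $u\in[n^{-2t},1]$, the random center of Algorithm~\ref{alg:nbhd} satisfies $g(q)\ge e^{at}$ with probability at least $e^{-t}/2$. We show that $\mathrm H_0$ implies that one of $t_0,\dots,t_\Lambda$ succeeds.

Suppose that $\mathrm H_j$ holds with $j<\Lambda$, and that $t=t_j$ does not succeed. Take $u$ and $T'$ from~\eqref{eq:claim}. Then $\nu\{x:g(z(x))\ge e^{at}\}<e^{-t}$. The test $T'\otimes T'$ at scale $2t$ takes the value $T'(x)^2$. By Jensen's inequality, $\E_ST'(x)^2\ge n^{10}e^{-2at}$. By~\eqref{eq:mean} and~\eqref{eq:claim},
\[
\E_\nu T'(x)^2\le\tfrac1{16}e^{-2(b_j-3a)t}e^{at}+e^{-t}\le e^{-2(b_j-4a)t}.
\]
So $\mathrm H_{j+1}$ holds. It remains to treat the case in which $\mathrm H_\Lambda$ holds. Put $t=t_\Lambda$.

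If $2^\Lambda\ge\ln(4/\alpha)$, this case is impossible. Indeed, $\E_\nu T(x)\ge(\alpha/4)\E_ST(x)$ and~\eqref{eq:Hj} would give
\[
\ln(4/\alpha)\ge(b_\Lambda-a)t\ge2^\Lambda bt_0/2>2^\Lambda .
\]

Otherwise $2^\Lambda\ge n^2$, so $n^2\le t\le n^3$. By~\eqref{eq:claim}, the maximum of $g$ on the unit sphere is at least $4e^{(b_\Lambda-4a)t}\ge4e^{at}$. On each great circle, $g$ is a nonnegative trigonometric polynomial of degree at most $2t$. By Bernstein's inequality, its derivative is at most $2t\max g$ in absolute value. Hence $g\ge e^{at}$ at all points of the sphere within Euclidean distance $1/(8t)$ of the maximizer. The sphere is covered by $(24t)^n$ caps of this radius, so this cap has measure at least $(24t)^{-n}\ge e^{-t}$. The center is uniform with probability $1/2$, so scale $t$ succeeds.

By Step 2 and the pigeonhole principle, one fixed scale $t$ succeeds for a set of matrices $J$ of probability at least $1/(2\Lambda+2)$. Since $\nu(S)g(q)\le\E_\nu\tilde k\le1$, success implies $e^{at}\le4/\alpha$. So this scale is available to the algorithm. There are at most $3t\ln n$ values of $u$. The algorithm therefore achieves $\E_Sk\ge e^{at}$ at scale $t$ with probability at least
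\[
\frac1{\Lambda+2}\cdot\frac1{2\Lambda+2}\cdot\frac1{3t\ln n}\cdot\frac{e^{-t}}2\ \ge\ n^{-3t}.
\]
Also $\max k\le n^{2t}+1\le n^{3t}$. Since $n^{3t}=e^{Hat}$, the theorem holds with $\Gamma=at$. \qed

\section{Proof of Theorem~\ref{thm:main}}

The bounds on size and time were proved in Section~\ref{sec:complexity}. We prove~\eqref{eq:main}, working first with the lifted points.

\emph{One path.} Fix a subspace $L$ of dimension $r$ and a set $S\subseteq X$. Consider a path that starts at $\nu$ and fits $i$ subspaces. Let $f_i(\nu)$ be the expected $\nu$-measure of the set of points of $S$ served by at least one of them. We claim that
\begin{equation}\label{eq:path}
f_i(\nu)\ge\frac\omega8\,\nu(S)^{4H}\qquad\text{whenever }\nu(S)\ge\frac\alpha2\ \text{ and }\ \nu(S)>e^{-\omega i/4}.
\end{equation}
For $i=0$ the hypothesis cannot hold. Let $i\ge1$, and let $S'$ consist of the points of $S$ that the first subspace does not serve. If $\nu(S')\le e^{-\omega/4}\nu(S)$, then $f_i(\nu)\ge(\omega/8)\nu(S)$, which suffices.

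Otherwise $\nu(S')\ge\alpha/4$, and Theorem~\ref{thm:scale} applies to $S'$. With probability at least $e^{-H\Gamma}$, the next neighborhood $\nu'$ satisfies $\nu'\le e^{H\Gamma}\nu$ and
\[
\nu'(S)\ge e^{\Gamma-\omega/4}\nu(S)\ge e^{\Gamma/2}\nu(S)\ge e^{\omega/4}\nu(S).
\]
The induction hypothesis applies to every such $\nu'$. Hence
\[
f_i(\nu)\ge e^{-H\Gamma}\cdot e^{-H\Gamma}\cdot\frac\omega8\big(e^{\Gamma/2}\nu(S)\big)^{4H}=\frac\omega8\,\nu(S)^{4H}.
\]
This proves~\eqref{eq:path}.

Now let $\mu$ be the uniform measure, and let $S_L$ be the set of points that one path of Algorithm~\ref{alg:ilbf} serves with probability less than $p_0$. With $S=S_L$ we have $f_\ell(\mu)<p_0$. By~\eqref{eq:path} and the choice of $\ell$ and $p_0$, it follows that $\mu(S_L)<\alpha/2$.

\emph{All subspaces at once.} Let $\varrho(x)$ be the least number such that one path contains a subspace within distance $\varrho(x)$ of $x$ with probability at least $p_0$. This number does not depend on $L$. The probability that no path of the algorithm comes within $\varrho(x)$ of $x$ is at most $\alpha/8$. By Markov's inequality, with probability at least $3/4$ this happens for at most $\alpha N/2$ points. For $x\notin S_L$ we have $(1-\eps/2)\varrho(x)^2\le\dist(x,L)^2+\tau_0^2$. So on this one event, for every $L$, all but $\alpha N$ points are served by a fitted subspace.

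\emph{Back to flats.} Let $L$ now be a $d$-flat in $\R^D$. The span of its lift has dimension $r$ and lies within $\dist(x,L)$ of $\hat x$. If $V$ serves $\hat x$, then
\[
\dist(\hat x,V)\le(1+\eps/2)\big(\dist(x,L)+\tau_0\big).
\]
It remains to check that $\dist(x,\cF)\le(1+\eps/4)\dist(\hat x,V)$. If $\dist(\hat x,V)>R$, the flat $\{0\}$ gives this bound. Otherwise put $h=9R/\eps$, and let $\hat x-(w,w_0)$ be the point of $V$ nearest to $\hat x$. The lift of $x'=h(x-w)/(h-w_0)$ lies in $V$, and
\[
|x-x'|=\frac{|hw-w_0x|}{h-w_0}\le\frac{h+R}{h-R}\,\dist(\hat x,V)\le\Big(1+\frac\eps4\Big)\dist(\hat x,V).
\]
Since $(1+\eps/4)(1+\eps/2)\le1+\eps$ and $(1+\eps)\tau_0\le\tau$, we obtain~\eqref{eq:main}. \qed

\section{Proof of Theorem~\ref{thm:energy}}

Let $X^0=X$. While $X^j$ is nonempty, run ILBF on $X^j$ independently $O(\ln N)$ times and add all the resulting flats to the list. (If $X^j$ has diameter $0$, add its one point as a flat.) Then obtain $X^{j+1}$ by removing the $\lceil|X^j|/2\rceil$ points nearest to the current list. There are $O(\ln N)$ rounds. With probability at least $3/4$, \eqref{eq:main} holds for $X^j$ in every round.

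Fix $\mathcal L$ and $s$. Call a point \emph{far} in a given round if its distance to the list of that round exceeds $(1+\eps)s+\tau$. If no point is far when it is removed, the left side of~\eqref{eq:tail} is zero. Otherwise let $j$ be the first round in which a far point is removed, and let $Y$ be the set of points of $X^j$ that are far in that round.

The set $Y$ contains $X^{j+1}$ and at least one more point, so $|Y|>|X^j|/2$. It also contains every point that is far from the final list. A point of $Y$ within distance $s$ of $\mathcal L$ is counted in~\eqref{eq:main} for one of the $K$ flats of $\mathcal L$. There are at most $K\alpha|X^j|\le\eps|Y|$ such points. This proves~\eqref{eq:tail}.

Put $f=(\dist(\cdot,\cF)-\tau)_+/(1+\eps)$. Integrating~\eqref{eq:tail} against $ps^{p-1}\,ds$ gives
\[
\|f\|_p\le(1-\eps)^{-1/p}\|\dist(\cdot,\mathcal L)\|_p .
\]
The stated bound follows from the triangle inequality, and the case $p=\infty$ follows by a limit. \qed

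\section{Proofs of Theorem~\ref{thm:recovery} and Proposition~\ref{prop:gauss}}

We use the Vapnik--Chervonenkis inequality in the following form (see~\cite[Section 8.3]{Ver}, combined with the bounded differences inequality). For a class of sets of VC dimension $v$ and $s$ independent samples, with probability at least $1-\eta$ all empirical frequencies are within $O(\sqrt{(v+\ln(1/\eta))/s})$ of their probabilities. Tubes around flats in $\R^j$ are sublevel sets of quadratic polynomials, so they have VC dimension $O(j^2)$.

\begin{proof}[Proof of Theorem~\ref{thm:recovery}]
Let $\beta=Q^{-C_1}$, and note that $K$, $d$ and $1/\eps$ are at most $Q$. Run ILBF with $\tau=\delta/2$. With probability at least $3/4$, all but $K\alpha N=\eps N/4$ points of $X\setminus X_0$ lie within $2\delta$ of $\cF$.

Assign each point within $2\delta$ of $\cF$ to its nearest flat. This gives at most $Q$ disjoint \emph{pieces}. Discard those with fewer than $\eps N/(4Q)$ points, which loses at most $\eps N/4$ points. By separation, each remaining piece has a \emph{main cluster} that contains all but $K\beta N$ of its points. The exceptional points form at most a fraction $\iota=4K\beta Q/\eps$ of the piece.

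We compare each pair of pieces $Y,Y'$, with flats $F,F'$, as follows. Draw $s=O(d^2+\ln Q)$ independent uniform points from each piece. Project them onto the affine hull $U$ of $F\cup F'$, which has dimension at most $2d'+1$. Let $F''\subseteq U$ be a least squares flat of dimension at most $d$ for these $2s$ points. \emph{Link} the two pieces if at least a quarter of each lies within $3\delta$ of $F''$.

Pieces with different main clusters are never linked. Otherwise the tube around $F''$ would contain at least $(1/4-\iota)\eps N/(4Q)>\beta N$ points of each of two clusters.

Suppose that both pieces have main cluster $X_i$. With probability at least $1-2s\iota$, all samples lie in $X_i$. Their projections are then within $\delta$ of the projection of $L_i$, so their squared distances to $F''$ sum to at most $2s\delta^2$. Hence at least half of the projected samples from each piece are within $2\delta$ of $F''$. By the VC inequality in $U$, at least a quarter of each projected piece is within $2\delta$ of $F''$, except with probability $1/(24Q^2)$. Every point of the two pieces is within $2\delta$ of $U$. So the corresponding original points are within $\sqrt8\,\delta<3\delta$ of $F''$, and the pieces are linked.

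For large $C_1$ we have $2s\iota\le1/(24Q^2)$ and $\iota\le\eps/4$. So, except with probability $1/12$, two pieces are linked exactly when they have the same main cluster. Give each class of linked pieces its own nonzero label, and label all other points $0$. At most $\eps N/4+\eps N/4+\iota N\le\eps N$ labels are wrong. The total failure probability is at most $1/3$, and the comparisons cost $Q^{O(1)}ND^3$ operations.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
Let $P_i$ project onto the directions of $L_i$. For $i\ne j$, the nonzero eigenvalues of $P_i+P_j$ are the nonzero numbers among $1\pm\cos\theta_l$, where the $\theta_l$ are the principal angles. So at least $d+3\kappa$ of them are at least $1-\cos\theta=2\sin^2(\theta/2)$.

Let $F$ have dimension at most $d'=d+\kappa$, and let $\Pi$ project onto its normal space. By interlacing, $\Pi(P_i+P_j)\Pi$ has at least $2\kappa$ eigenvalues that are at least $2\sin^2(\theta/2)$. Weyl's inequality $\lambda_{2\kappa-1}(A+B)\le\lambda_\kappa(A)+\lambda_\kappa(B)$ then shows that
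\[
\lambda_\kappa(\Pi P_i\Pi)\ge\sin^2(\theta/2)
\]
for all but at most one index $i$. For such an $i$, the Gaussian on $L_i$ has variance at least $\sin^2(\theta/2)$ in every direction of some $\kappa$-dimensional subspace normal to $F$. The unit ball of $\R^\kappa$ has volume at most $(2\pi e/\kappa)^{\kappa/2}$. So an unmoved sample lies within $4\delta$ of $F$ with probability at most
\[
\Big(\frac{4\sqrt e\,\delta}{\sqrt\kappa\,\sin(\theta/2)}\Big)^{\kappa}\le3^{-\kappa}\le\frac\beta2 .
\]
By the VC inequality in $\R^D$, with probability at least $0.99$, the number of unmoved samples of each cluster in each tube exceeds its expectation by at most $\beta N/2$. A moved sample within $3\delta$ of $F$ comes from an unmoved sample within $4\delta$ of $F$. This proves separation.
\end{proof}

\end{document}
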